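# The Price of Training Stability in Differentially Private Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The private validation procedure of Chaudhuri and Vinterbo requires *training stability*: with the random bits held fixed, replacing one of the $n$ training records may change any validation score by at most $\beta_1/n$. In their case studies, the private algorithm is essentially as stable as the non-private estimator it approximates. We ask whether this can always be arranged, and if not, how stable an accurate private algorithm can be.

We show that privacy can force instability, and we determine how much. Density estimation with a bounded kernel has $\beta_1=O(1)$ without privacy. For every $\varepsilon>0$, we give kernels on domains of polynomial size for which every private algorithm with error $\xi$ has $\beta_1\ge n^{-\varepsilon}/\xi$. This holds under approximate privacy, and even if only the expected score has to be stable. A matching upper bound follows from a generic procedure. In any norm and any dimension, it turns a training algorithm with error $\Delta/a$ at every pure privacy budget $a\le\alpha$ into an $\alpha$-differentially private algorithm that has error $O(\Delta/\alpha)$ and global sensitivity $O(\Delta)$ for every value of its random bits.

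## 1 Introduction

Differential privacy [6] limits the effect of one record on the distribution of an algorithm's output. Chaudhuri and Vinterbo [5] showed that parameter tuning becomes cheap if a private algorithm also limits the effect of one record on the output itself. They call a training algorithm stable with parameter $\beta_1$ if two runs that use the same random bits, on training sets differing in one record, have validation scores within $\beta_1/n$.

They verified this condition for output perturbation, objective perturbation and noisy histograms. In each case the noise leaves $\beta_1$ essentially at its non-private value. They also gave a private algorithm that violates the condition, but a second algorithm for the same task satisfies it. This leaves a question about tasks: *given an estimator and a target accuracy, how stable can a private approximation to it be?*

One might expect stability to be free whenever the non-private estimator has it, since privacy is itself a form of stability. We show that this is false already for averages of bounded functions. Consider kernel density estimation on a domain of size $N=\mathrm{poly}(n)$, with the score that [5] uses for density estimates and a constant privacy budget. For the worst kernels, the situation is as follows.

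| Requirement | Error | $\beta_1$ |
|---|---|---|
| Not private | $0$ | at most $8$ |
| Private, upper bound | any $\xi\gtrsim \log N/\sqrt n$ | $O(\log^2 N/\xi)$ |
| Private, lower bound | $\xi$ | at least $n^{-\varepsilon}/\xi$ |

Here $\varepsilon>0$ is arbitrary, and the degree of the polynomial depends on it. Privacy alone permits error $\tilde O(n^{-1/2})$. A private algorithm that attains this error must let some record move the score almost $\sqrt n$ times as far as any record moves the non-private score. The same is true of the expected score, so the lower bound also applies to uniform stability in expectation.

The upper bound is an instance of a general result. We give a procedure that stabilizes any purely private training algorithm with outputs in a convex set, at a rate determined by the algorithm's error alone. It makes $O(\log^2 n)$ calls to the algorithm and returns a convex combination of the results and one public point. Stability holds with no failure probability and with no further dependence on the dimension or the norm.

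**Related Work.** For bounded losses, $\alpha$-differential privacy implies uniform stability [1] in expectation of order $\alpha$; see [19]. This gives only $\beta_1=O(\alpha n)$, and says nothing about fixed random bits. Chakraborty, Luo and Barber [4] study the accuracy of stable estimators, and convert between stability and privacy in one dimension. We study the cost of imposing both constraints on one algorithm. Shared randomness also underlies replicability [2] and Lipschitz continuous algorithms [10]. Those notions control a given pair of inputs with high probability or on average, whereas training stability controls all neighboring pairs at once. Liu and Talwar [13] and Papernot and Steinke [16] tune parameters without stability, and we do not claim to improve their guarantees. We know of no earlier generic procedure for training stability, and of no earlier polynomial gap between the stability attainable with and without privacy.

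Our proofs borrow several ideas. The upper bound uses the Poisson representation of Li and El Gamal [12], a soft outlier filter similar to FriendlyCore [18], and a choice of scale in the spirit of Lepski [11]. The lower bound starts from a fingerprinting identity [3, 14]. Its treatment of privacy is related to lower bounds through factorization norms [7, 15], and [9, 15] study the conflict between privacy and unbiasedness. Our main step splits the fingerprinting statistic into a part controlled by stability and a part controlled by privacy. The splitting adapts Pisier's approximation of the Rademacher projection [17] to higher degree.

## 2 Preliminaries

**Privacy.** Training sets $T,T'\in\mathcal X^n$ are *neighbors* if they differ in one record.

**Definition 1** *An algorithm $M$ is $(\alpha,\delta)$-differentially private if $\Pr(M(T)\in S)\le e^\alpha\Pr(M(T')\in S)+\delta$ for all neighbors $T,T'$ and all measurable $S$. When $\delta=0$, it is $\alpha$-differentially private.*

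Budgets add under composition and are unaffected by post-processing. The output laws of an $\alpha$-differentially private algorithm on any two training sets are within a factor $e^{n\alpha}$ of each other.

**Training Procedures and Stability.** As in [5], a training procedure takes its privacy budget $a$ as an input. We write $M_a$ for the resulting $a$-differentially private algorithm, and suppress the tuning parameter. Outputs lie in a closed convex subset $\mathcal C$ of a separable Banach space.

A *representation* of an algorithm $M$ is a pair $(\mathcal G,F)$, with $F$ deterministic, such that $F(T,R)$ has the law of $M(T)$ when the seed $R$ is drawn from $\mathcal G$. A validation score $q(h,V)$ evaluates $h\in\mathcal C$ on a set $V$ of $m$ records.

**Definition 2 ($(\beta_1,\beta_2,\delta)$-Stability [5])** *The score $q$ is $(\beta_1,\beta_2,\delta)$-stable for $(\mathcal G,F)$ if there is a set $\Sigma$ of seeds, of probability at least $1-\delta$, with the following property. For all $R\in\Sigma$, $T$ and $V$, the value $q(F(T,R),V)$ changes by at most $\beta_1/n$ when one record of $T$ is replaced, and by at most $\beta_2/m$ when one record of $V$ is replaced.*

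We say that $(\mathcal G,F)$ has *seedwise sensitivity* $\gamma$ if $\|F(T,R)-F(T',R)\|\le\gamma$ for all neighbors and all seeds. This gives $\beta_1=nL\gamma$, with $\Sigma$ the set of all seeds, for every score that is $L$-Lipschitz in $h$.

**Definition 3 (Accuracy)** *Let $w:\mathcal X^n\to\mathcal C$ be a non-private estimator and let $\Delta>0$. A training procedure is $\Delta$-accurate for $w$ up to budget $\alpha$ if $\mathbb E\|M_a(T)-w(T)\|\le\Delta/a$ for all $T$ and all $0<a\le\alpha$.*

For example, the Laplace mechanism for a real statistic of sensitivity $\Delta$ is $\Delta$-accurate and has seedwise sensitivity $\Delta$. We next show that accuracy alone suffices to obtain such a sensitivity bound.

## 3 A Generic Stabilization Procedure

The procedure rests on the following observation, proved as Lemma 1. A private sample can be drawn together with an independent random weight so that, for every seed, the weight changes slowly with the data and the sample changes only when its weight is near zero. A weighted empirical measure of such samples therefore changes slowly.

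Averaging this measure is not enough. For a given seed there may be training sets on which all weights are small, or on which the samples are outliers. Algorithm 1 detects this and moves continuously to a coarser estimate, computed with a smaller budget. A single number $H$ selects the scale, so that the sensitivities of the different scales do not add up.

We write $\mathbf e_y$ for the unit mass at $y$ and $B(y,r)$ for a closed ball, and we set $\psi(t)=\min(1,\max(0,4t-2))$. We fix an arbitrary public training set $T_0$.

---

**Algorithm 1** Stabilize$(M,T,\Delta,\alpha)$

1. Let $a_i=2^{-i}\alpha/200$, $r_i=20\Delta/a_i$ and $k_i=50(i+1)$. Let $J\ge1$ be least with $na_J\le1$.
2. For $0\le i<J$ and $1\le j\le k_i$, independently draw $X_{ij}\sim M_{a_i}(T)$ and $G_{ij}\sim\mathbf{Exp}(1)$. Set
$$P_i=\frac1{k_i}\sum_j\min(1,20G_{ij})\,\mathbf e_{X_{ij}},\qquad P_J=P_{J+1}=\mathbf e_{w(T_0)}.$$
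3. For $0\le i\le J$, let $Q_i$ be the measure whose density with respect to $P_i$ is
$$\omega_i(y)=\psi\big(\min\{P_i(B(y,2r_i)),\ P_{i+1}(B(y,2r_{i+1}))\}\big).$$
Let $s_i$ be its total mass. If $s_i>1/2$, let $Z_i$ be the mean of $Q_i/s_i$.
4. Let $H=\max\{1,\ \max_{0\le i\le J}2^{i+1}(1-\psi(s_i))\}$.
5. Output $\Gamma(H)$, where $\Gamma(2^i)=Z_i$ and $\Gamma$ is affine between consecutive powers of two.

---

Lemma 2 shows that the points $Z_i$ needed in Step 5 are defined. Algorithm 1 preserves the error bound up to a constant. Algorithm 2 nearly preserves the whole output distribution, and hence any other utility guarantee of the original algorithm.

---

**Algorithm 2** Stabilization with a Small Change in Distribution

1. Given $\eta\in(0,1]$, let $Y=\text{Stabilize}(M,T,\Delta,\eta\alpha)$.
2. Independently draw $X\sim M_\alpha(T)$ and $G\sim\mathbf{Exp}(1)$. Let $\rho=2c_0\Delta/(\eta^2\alpha)$.
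3. Output the point of the segment $[Y,X]$ at distance $\min(\|X-Y\|,\rho G)$ from $Y$.

---

Throughout, $c_0=3.2\cdot10^5$. We have not tried to optimize this constant.

### 3.1 Performance Guarantees

In the following theorems, $0<\alpha\le1$ and the training procedure is $\Delta$-accurate for $w$ up to budget $\alpha$. All proofs are in the Appendix.

**Theorem 1 (Privacy and Stability Guarantees)** *Algorithm 1 is $\alpha$-differentially private and has a representation with seedwise sensitivity $c_0\Delta$.*

**Theorem 2 (Utility Guarantees)** *For every $T$, the output $h$ of Algorithm 1 satisfies $\mathbb E\|h-w(T)\|\le c_0\Delta/\alpha$.*

**Theorem 3 (Guarantees for Algorithm 2)** *Algorithm 2 is $(1+\eta)\alpha$-differentially private and has a representation with seedwise sensitivity $7c_0\Delta/\eta^2$. For every $T$, its output law is within total variation distance $\eta$ of the law of $M_\alpha(T)$.*

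Algorithm 1 thus meets the training stability condition of [5] with $\beta_1=c_0nL\Delta$ and $\delta=0$, for every $L$-Lipschitz score. The representation in the proof need not be efficiently computable. It does not have to be run for validation, because the output law of the procedure in [5] depends only on the output laws of the training algorithm.

Our proofs use pure privacy, and they use accuracy at budgets below $\alpha$. We do not know whether either assumption can be removed.

## 4 Case Study: Kernel Density Estimation

The parameter $\Delta$ can be much larger than the sensitivity of $w$. We now show that this loss can be unavoidable.

Let $\mathcal X$ have $N$ elements. Densities, and expectations $\mathbb E_v$ or $\mathbb E_{v,x}$, refer to the uniform distribution on $\mathcal X$. A *kernel* is a function $K:\mathcal X^2\to[0,2]$ with $\mathbb E_vK(v,x)=1$ for every $x$. The kernel density estimate from $T=(x_1,\dots,x_n)$ is
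$$w(T)(v)=\frac1n\sum_{i=1}^nK(v,x_i).$$
Let $\mathcal C$ be the set of densities bounded by $2$, with the sup norm. For $V=(z_1,\dots,z_m)$, we use the integrated square error score of [5]:
$$q(h,V)=-\mathbb E_v\,h(v)^2+\frac2m\sum_{j=1}^mh(z_j).\tag{1}$$
Each of the two terms is $2$-Lipschitz on $\mathcal C$, and $\beta_2=4$ for every algorithm. Since $w$ has sensitivity at most $2/n$, it is stable with $\beta_1=8$.

**Theorem 4 (Stability of Private Kernel Density Estimation)** *There is a universal constant $c_1$ such that the following holds. For every kernel, every $\alpha\le1$ and every $\xi\ge c_1\log(2N)/\sqrt{\alpha n}$, there is an $\alpha$-differentially private algorithm with $\mathbb E\|h-w(T)\|_\infty\le\xi$ for all $T$. It has a representation for which the score (1) is $(\beta_1,4,0)$-stable with*
$$\beta_1=\frac{4c_1^2\log^2(2N)}{\xi}.$$

**Theorem 5 (Privacy Forces Instability)** *For every $\varepsilon\in(0,1)$ there are $c$ and $n_0$ such that, for all $n\ge n_0$ and $1/n\le\xi\le n^{-\varepsilon}$, some $\{0,2\}$-valued kernel on a domain of size at most $n^c$ has the following property.*

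*Let $M$ have outputs in $\mathcal C$ and be $(\alpha,\delta)$-differentially private, with $\alpha\le\ln n$ and $\delta\le1/(20n)$. Suppose that one of the following holds:*

*(a) $\mathbb E|M(T)(v)-w(T)(v)|\le\xi$ for all $T,v$, and the score (1) is $(\beta_1,\beta_2,\frac12)$-stable for some representation of $M$.*

*(b) $|\mathbb EM(T)(v)-w(T)(v)|\le\xi$ for all $T,v$, and $|\mathbb Eq(M(T),V)-\mathbb Eq(M(T'),V)|\le\beta_1/n$ for all $V$ and all neighbors $T,T'$.*

*Then $\beta_1\ge n^{-\varepsilon}/\xi$.*

**Example.** Take $\alpha=1$ and $\xi=n^{-\gamma}$ with $0<\gamma<1/2$. On domains of polynomial size, $\beta_1=O(n^\gamma\log^2n)$ is attainable for every kernel, and no exponent below $\gamma$ is attainable for every kernel.

Theorem 4 is proved by running Algorithm 1 with $\Delta=\Theta(\log^2(2N)/(\xi n))$. On the kernels of Theorem 5, the resulting sensitivity is optimal up to a factor $O(n^\varepsilon\log^2 n)$ among all private algorithms with the same error. In particular, $\Delta$ in Theorem 1 cannot be replaced by the sensitivity of $w$.

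Since the kernel takes two values, the lower bound is also a statement about polynomially many counting queries. The restriction on $\delta$ in case (b) is necessary up to a constant. Indeed, releasing $K(\cdot,x_i)$ for a uniformly random $i$ is $(0,1/n)$-differentially private and unbiased, and its expected score is stable with $\beta_1=4$.

## 5 Appendix

### 5.1 Proofs of Theorems 1, 2 and 3

Primes denote quantities computed from a neighbor $T'$ of $T$ with the same seed. For a finitely supported signed measure, $\|\cdot\|_1$ is the sum of the absolute masses.

**Lemma 1 (Stable Weighted Sampling)** *Let $M_a$ be $a$-differentially private. There is a seed distribution, and there are functions $X$ and $G\ge0$ of the training set and the seed, with the following properties.*

1. *For each $T$, the variables $X\sim M_a(T)$ and $G\sim\mathbf{Exp}(1)$ are independent.*
2. *For every seed and all neighbors, either $X=X'$ and $|G-G'|\le2a$, or $G+G'\le2a$.*

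PROOF: Let $\mu_T$ be the law of $M_a(T)$, and let $\nu=\mu_{T_0}$. We first choose densities that satisfy the privacy inequality everywhere. Take a refining sequence of finite partitions that generates the Borel sets of $\mathcal C$, and let $S_j(y)$ be the cell containing $y$ in the $j$th partition. Put
$$p_T(y)=\limsup_{j\to\infty}\frac{\mu_T(S_j(y))}{\nu(S_j(y))},$$
reading $0/0$ as $1$. By martingale convergence, $p_T$ is a density of $\mu_T$ with respect to $\nu$. By privacy, $|\log p_T|\le na$ and $|\log p_T-\log p_{T'}|\le a$ at every point.

The seed consists of the arrival times $\tau_1<\tau_2<\cdots$ of a unit Poisson process and independent marks $Y_1,Y_2,\ldots\sim\nu$. We remove from the seed space the null set on which $\tau_l\not\to\infty$. Define
$$t_l=\tau_l/p_T(Y_l).$$
Then $t_l\to\infty$ for every $T$. Let $l^*$ be the least index minimizing $t_l$, and set
$$X=Y_{l^*},\qquad G=\min_{l\ne l^*}\log(t_l/t_{l^*}).$$

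By the mapping theorem, the points $(t_l,Y_l)$ form a Poisson process of intensity $dt\otimes\mu_T$. The mark of the first arrival therefore has law $\mu_T$ and is independent of the ordered arrival times. The ratio of the first arrival time to the second is uniform on $[0,1]$. This proves the first property.

Passing to $T'$ changes each $\log t_l$ by at most $a$. If the minimizing index stays the same, then $X=X'$ and $|G-G'|\le2a$. If it changes from $l$ to $l'$, then
$$G+G'\le\log(t_{l'}/t_l)+\log(t'_l/t'_{l'})\le2a.\qquad\square$$

**Lemma 2** *In every run of Algorithm 1, the support of $Q_i$ has diameter at most $4r_i$. Moreover, $1\le H\le2^J$, and $s_i>1/2$ whenever $2^{i+1}>H$. The path $\Gamma$ is defined and $8r_0$-Lipschitz on $[H,2^J]$.*

PROOF: Each $P_i$ has mass at most one, so two balls of $P_i$-mass greater than $1/2$ intersect. If $y$ is in the support of $Q_i$, then
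$$P_i(B(y,2r_i))>\tfrac12\quad\text{and}\quad P_{i+1}(B(y,2r_{i+1}))>\tfrac12.$$
The first inequality gives the diameter bound. For $i<J$, the second shows that $y$ is within $4r_{i+1}=8r_i$ of every point in the support of $Q_{i+1}$. Hence $\|Z_i-Z_{i+1}\|\le8r_02^i$ whenever both points are defined.

Since $s_J=1$, we have $H\le2^J$. If $s_i\le1/2$, then $H\ge2^{i+1}$. So every $Z_i$ needed on $[H,2^J]$ is defined, and the Lipschitz bound follows. $\square$

PROOF: (Of Theorem 1) The output is a fixed function of the $X_{ij}$ and of independent variables whose law does not depend on $T$. Its privacy budget is therefore at most
$$\sum_ik_ia_i\le\frac\alpha4\sum_{i\ge0}(i+1)2^{-i}=\alpha.$$

To represent the algorithm, generate each pair $(X_{ij},G_{ij})$ by Lemma 1, using independent seeds. Fix all the seeds and two neighbors. Let $\epsilon_i=40a_i$, so that $\epsilon_i\le1/5$ and $r_i\epsilon_i=800\Delta$.

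In both cases of Lemma 1, the measure $\min(1,20G_{ij})\mathbf e_{X_{ij}}$ changes by at most $\epsilon_i$ in $\|\cdot\|_1$. Hence $\|P_i-P_i'\|_1\le\epsilon_i$ for all $i$. As $\psi$ is $4$-Lipschitz, $|\omega_i-\omega_i'|\le4\epsilon_i$ everywhere. It follows that
$$\|Q_i-Q_i'\|_1\le5\epsilon_i,\qquad |H-H'|\le\max_i\,2^{i+1}\cdot20\epsilon_i=40\epsilon_0.\tag{2}$$

Suppose that $s_i,s_i'>1/2$. The supports of $Q_i$ and $Q_i'$ intersect, since otherwise $\|Q_i-Q_i'\|_1>1\ge5\epsilon_i$. Their union thus has diameter at most $8r_i$, and its convex hull contains $Z_i'$. Therefore
$$\|Z_i-Z_i'\|=\frac1{s_i}\Big\|\int(y-Z_i')\,d(Q_i-Q_i')(y)\Big\|\le2\cdot8r_i\cdot5\epsilon_i=80r_0\epsilon_0.\tag{3}$$

By symmetry, assume $H\le H'$. The points $\Gamma(H')$ and $\Gamma'(H')$ are convex combinations, with the same coefficients, of points $Z_i$ and $Z_i'$ with $2^{i+1}>H'$. By Lemma 2, (3) applies to these indices. Combining Lemma 2 with (2) and (3),
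$$\|\Gamma(H)-\Gamma'(H')\|\le8r_0|H-H'|+80r_0\epsilon_0\le400r_0\epsilon_0=c_0\Delta.\qquad\square$$

PROOF: (Of Theorem 2) Fix $T$ and write $w=w(T)$. Call level $i$ *good* if $P_i(B(w,r_i))\ge3/4$.

For $i<J$, Markov's inequality gives $\Pr(\|X_{ij}-w\|>r_i)\le1/20$. Also $\Pr(G_{ij}<1/20)\le1/20$. So each sample lies in $B(w,r_i)$ and has full weight with probability at least $0.9$. By Hoeffding's inequality, level $i$ fails to be good with probability at most
$$\exp(-2(0.15)^2k_i)\le9^{-(i+1)}.$$
Levels $J$ and $J+1$ are always good. Indeed, $na_J\le1$ gives
$$\|w-w(T_0)\|\le\mathbb E\|M_{a_J}(T)-w\|+\mathbb E\|M_{a_J}(T)-w(T_0)\|\le(1+e)\Delta/a_J\le r_J.$$

Let $I\le J$ be least such that all levels $i\ge I$ are good. Then $\Pr(I=i)\le9^{-i}$, so $\mathbb E2^I\le9/7$. For $I\le i\le J$ we have $\omega_i=1$ on $B(w,r_i)$, and hence $s_i\ge3/4$ and $\psi(s_i)=1$. It follows that $H\le2^I$.

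If $y$ is in the support of $Q_I$, then $B(y,2r_I)$ meets $B(w,r_I)$. Thus $\|Z_I-w\|\le3r_I$, and Lemma 2 gives
$$\|\Gamma(H)-w\|\le8r_02^I+3r_I=11r_02^I.$$
Since $r_0=4000\Delta/\alpha$, the expectation is at most $c_0\Delta/\alpha$. $\square$

PROOF: (Of Theorem 3) Privacy follows by composition. The output differs from $X$ only if $G<\|X-Y\|/\rho$. By independence and Theorem 2, this has probability at most
$$\frac{\mathbb E\|X-Y\|}{\rho}\le\frac{\Delta/\alpha+c_0\Delta/(\eta\alpha)}\rho\le\eta.$$

Represent $Y$ by Theorem 1 and $(X,G)$ by Lemma 1. The output is $Y+\mathrm{clip}_{\rho G}(X-Y)$, where $\mathrm{clip}_s$ is the radial retraction onto the ball of radius $s$ about the origin. In any norm, $\mathrm{clip}_s(z)$ is $2$-Lipschitz in $z$ and $1$-Lipschitz in $s$.

In the first case of Lemma 1, the output therefore moves by at most $3\|Y-Y'\|+2\rho\alpha$. In the second case it moves by at most $\|Y-Y'\|+\rho(G+G')\le\|Y-Y'\|+2\rho\alpha$. Both bounds are at most $3c_0\Delta+4c_0\Delta/\eta^2\le7c_0\Delta/\eta^2$. $\square$

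### 5.2 Proof of Theorem 4

We use Theorem 1.1 of Fitzsimons [8]. For any $k$ functions from a set of size $N$ to $[-1,1]$, and any $a>0$, it provides an $a$-differentially private algorithm that releases their averages over any $n$ records with expected maximum error at most
$$129e\sqrt{\log(2N)\log(2k)/(an)}.$$

PROOF: Apply this result to the $N$ functions $K(v,\cdot)-1$. Add one to each answer, and move to a nearest point of $\mathcal C$ in the sup norm. Since $w(T)\in\mathcal C$, this at most doubles the error. We obtain a training procedure with error at most $\Lambda/\sqrt{an}$, where $\Lambda=258e\log(2N)$.

Let $c_1=258e\,c_0$ and $\alpha'=(c_0\Lambda/\xi)^2/n$. The assumption on $\xi$ says that $\alpha'\le\alpha$. The procedure is $\Delta$-accurate up to budget $\alpha'$ with $\Delta=\Lambda\sqrt{\alpha'/n}$. Run Algorithm 1 with budget $\alpha'$. By Theorems 1 and 2, its error is at most $c_0\Delta/\alpha'=\xi$, and its seedwise sensitivity is at most
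$$c_0\Delta=\frac{c_1^2\log^2(2N)}{\xi n}.$$
The score is $4$-Lipschitz, which gives the stated $\beta_1$. $\square$

### 5.3 Proof of Theorem 5

Let $b\ge3$ be odd and let $\ell\ge1$. The domain is $\mathcal X=(\{-1,1\}^b)^\ell$, and we write $x=(x^1,\dots,x^\ell)$ for the blocks of a point. Define
$$A(v,x)=\prod_{j=1}^\ell\frac{\langle v^j,x^j\rangle}b,\qquad\phi=\operatorname{sign}A,\qquad K=1+\phi.$$
Let $\bar x$ be $x$ with its first block negated. Both $A$ and $\phi$ change sign under $x\mapsto\bar x$ and under $v\mapsto\bar v$. In particular, $K$ is a kernel.

A sum $U$ of $b$ independent signs satisfies $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\ge\sqrt{b/3}$. Hence
$$\kappa:=\mathbb E_{v,x}|A(v,x)|\ge(3b)^{-\ell/2}.\tag{4}$$
For a set $S$ of coordinates, let $\chi_S(x)$ be the product of those coordinates of $x$. Let $\mathcal S$ be the family of sets with exactly one coordinate in each block. Then
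$$A(v,x)=b^{-\ell}\sum_{S\in\mathcal S}\chi_S(v)\chi_S(x).$$

We will see that accuracy forces the influence of a record $x$ on the output at $v$ to correlate with $A(v,x)$. The next lemma splits $A$ into two parts. Stability will bound the correlation with the first part, and privacy will bound the correlation with the second.

**Lemma 3 (Splitting)** *Let $0<u\le1/2$ and let $D\ge1$ be an integer. Put*
$$\lambda=8^Du^{-\ell/2}b^{-\ell},\qquad\tau=(16u)^Db^{-\ell}.$$
*Then $A=A_1+A_2$, where $A_1(v,\bar x)=-A_1(v,x)$, $\mathbb E_{v,x}|A_1|\le\lambda$, and*
$$|\mathbb E_{v,x}A_2(v,x)y(v)z(x)|\le\tau\|y\|_\infty\|z\|_\infty\quad\text{for all }y,z:\mathcal X\to\mathbf R.$$

PROOF: For $\sigma\in[0,1]$, define
$$O_\sigma(v,x)=\prod_{j=1}^\ell\frac12\Big[\prod_{l=1}^b(1+\sigma v^j_lx^j_l)-\prod_{l=1}^b(1-\sigma v^j_lx^j_l)\Big].$$
Each inner product over $l$ is nonnegative with mean one, and the blocks are independent. So $\mathbb E|O_\sigma|\le1$. Expanding gives
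$$O_\sigma(v,x)=\sum_S\sigma^{|S|}\chi_S(v)\chi_S(x),$$
where $S$ ranges over the sets that meet every block in an odd number of coordinates. Such a set has size $\ell+2t$ for an integer $t\ge0$, and $t=0$ exactly when $S\in\mathcal S$.

For $0\le i\le D$, let $u_i=u(1+i/D)$ and $\gamma_i=\prod_{j\ne i}u_j/(u_j-u_i)$. Lagrange interpolation at zero gives $\sum_i\gamma_i=1$, and $\sum_i\gamma_iu_i^t=0$ for $1\le t\le D$. Moreover,
$$|\gamma_i|=\prod_{j\ne i}\frac{D+j}{|j-i|}\le\frac{(2D)!/D!}{i!\,(D-i)!}=\binom{2D}D\binom Di,$$
so $\sum_i|\gamma_i|\le8^D$. Set
$$A_1=b^{-\ell}\sum_{i=0}^D\gamma_i\,u_i^{-\ell/2}\,O_{\sqrt{u_i}}.$$
Since $u\le u_i\le2u\le1$, both claims about $A_1$ follow.

For a set $S$ as above, the coefficient of $\chi_S(v)\chi_S(x)$ in $A_1$ is $b^{-\ell}\sum_i\gamma_iu_i^t$. When $t\le D$, this equals its coefficient in $A$. When $t>D$, the coefficient in $A$ is zero, and the one in $A_1$ has absolute value at most $b^{-\ell}8^D(2u)^D=\tau$. Thus $A_2=A-A_1$ is diagonal in the basis $(\chi_S)$, with coefficients bounded by $\tau$. The last claim follows from the Cauchy–Schwarz inequality and Parseval's identity. $\square$

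**Lemma 4** *Let $M$ be $(\alpha,\delta)$-differentially private, with outputs in $\mathcal C$. Suppose it satisfies (a) or (b) of Theorem 5 for the kernel $K$. Then, with $\lambda,\tau$ as in Lemma 3,*
$$e^{-1/2}\kappa-2\xi\le\frac{\lambda\beta_1}4+2ne^\alpha\tau+2n\delta(\kappa+\lambda).\tag{5}$$

PROOF: Let $\mu_T$ be the law of $M(T)$. In case (a), let $\pi_T$ be the output law conditioned on the seed lying in $\Sigma$. In case (b), let $\pi_T=\mu_T$. In both cases, $\pi_T\le2\mu_T$. Define
$$y_h(v)=\frac{h(v)-h(\bar v)}2\in[-1,1],\qquad f_v(T)=\int y_h(v)\,d\pi_T(h).$$
The accuracy assumption gives, in both cases,
$$\Big|f_v(T)-\frac1n\sum_i\phi(v,x_i)\Big|\le2\xi.\tag{6}$$
If $V_v$ consists of $m$ copies of $v$, then $q(h,V_v)-q(h,V_{\bar v})=4y_h(v)$. The stability assumption therefore gives, for all neighbors,
$$|f_v(T)-f_v(T')|\le\frac{\beta_1}{2n}.\tag{7}$$

*The fingerprinting statistic.* Let $g(x)=b^{-\ell/2}\sum_{S\in\mathcal S}g_S\chi_S(x)$, where the $g_S$ are independent standard Gaussians. Then $\mathbb Eg(v)g(x)=A(v,x)$, each $g(x)$ has variance one, and $g(\bar x)=-g(x)$. By the last property,
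$$p_g(x)=\frac{1+\sin g(x)}N$$
is a probability distribution on $\mathcal X$. Draw $g$, then $T\sim p_g^n$, and independently a uniform $v$. Let
$$\Phi=\mathbb E[g(v)f_v(T)].$$

Gaussian integration by parts gives $\mathbb E[g(v)\sin g(x)]=A(v,x)\,\mathbb E\cos g(x)=e^{-1/2}A(v,x)$. Together with (6) and $\mathbb E|g(v)|\le1$, this yields
$$\Phi\ge e^{-1/2}\,\mathbb E_{v,x}[\phi(v,x)A(v,x)]-2\xi=e^{-1/2}\kappa-2\xi.\tag{8}$$

The conditional mean of $f_v(T)$ given $g$ is $\sum_Tf_v(T)\prod_i\frac{1+\sin g(x_i)}N$. This formula defines a smooth function of $g\in\mathbf R^{\mathcal X}$ with bounded derivatives. We apply Gaussian integration by parts to it, which is valid for singular covariance matrices as well. The result is
$$\Phi=\sum_{i=1}^n\mathbb E_{g,T}\,\mathbb E_{v,x}\big[A(v,x)\cos g(x)\,f_v(T^{i\to x})\big],\tag{9}$$
where $T^{i\to x}$ is $T$ with its $i$th record replaced by $x$.

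Fix $i$, $g$ and $T$, and abbreviate $T^x=T^{i\to x}$. We bound the inner expectation in (9) separately for $A_1$ and $A_2$.

*The part controlled by stability.* The function $A_1(v,x)\cos g(x)$ changes sign under $x\mapsto\bar x$. By (7),
$$\big|\mathbb E_{v,x}A_1(v,x)\cos g(x)f_v(T^x)\big|\le\frac12\,\mathbb E_{v,x}\Big[|A_1(v,x)|\,|f_v(T^x)-f_v(T^{\bar x})|\Big]\le\frac{\lambda\beta_1}{4n}.\tag{10}$$

*The part controlled by privacy.* Let $\nu=\mu_T$. For every $x$ and every event $E$, privacy gives $\pi_{T^x}(E)\le2e^\alpha\nu(E)+2\delta$. So the positive part of $\pi_{T^x}-2e^\alpha\nu$ has mass at most $2\delta$. The rest of $\pi_{T^x}$ has a density $h\mapsto z_h(x)\in[0,2e^\alpha]$ with respect to $\nu$. Consequently,
$$f_v(T^x)=\int y_h(v)z_h(x)\,d\nu(h)+\zeta(v,x),\qquad|\zeta(v,x)|\le2\delta.$$
For each $h$, apply Lemma 3 to the functions $y_h(v)$ and $z_h(x)\cos g(x)$. For the remainder $\zeta$, use $\mathbb E|A_2|\le\kappa+\lambda$. We obtain
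$$\big|\mathbb E_{v,x}A_2(v,x)\cos g(x)f_v(T^x)\big|\le2e^\alpha\tau+2\delta(\kappa+\lambda).\tag{11}$$

Substituting (10) and (11) into (9) and comparing with (8) proves (5). $\square$

PROOF: (Of Theorem 5) Let $t=\lceil27/\varepsilon\rceil$ and $u=2^{-t}/16$. Choose an odd $b\ge3$, depending only on $\varepsilon$, such that
$$bu/3\ge(3b)^{1-\varepsilon/3}.$$
Let $D=\lceil(3/t)\log_2n\rceil$. Then $(16u)^D\le n^{-3}$ and $8^D\le8n^{\varepsilon/3}$.

Let $\ell$ be the largest integer for which $W:=(3b)^{\ell/2}\le1/(10\xi)$. For large $n$ we have $\ell\ge1$, because $\xi\le n^{-\varepsilon}$. Moreover,
$$\frac1{10\sqrt{3b}\,\xi}<W\le n.$$
In particular $\ell\le2\log_2n$, so the domain has size $2^{b\ell}\le n^{2b}$.

We now bound the terms of (5). By (4), $\xi\le\kappa/10$, so the left side is at least $0.4\kappa$. Also,
$$\tau/\kappa\le(16u)^D(3/b)^{\ell/2}\le n^{-3}.$$
Since $e^\alpha\le n$, this gives $2ne^\alpha\tau\le\kappa/10$ for $n\ge20$. Finally, $2n\delta\le1/10$. Hence (5) implies
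$$\beta_1\ge0.8\,\kappa/\lambda-0.4.$$
By (4) and the choices of $b$ and $D$,
$$\frac\kappa\lambda\ge\frac{(bu/3)^{\ell/2}}{8^D}\ge\frac{W^{1-\varepsilon/3}}{8n^{\varepsilon/3}}\ge\frac{n^{-2\varepsilon/3}}{80\sqrt{3b}\,\xi}.$$
For $n\ge n_0(\varepsilon)$, we conclude that $\beta_1\ge2n^{-\varepsilon}/\xi-0.4$. Since $n^{-\varepsilon}/\xi\ge1$, this is at least $n^{-\varepsilon}/\xi$. $\square$
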